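# Bounding the Lipschitz Constant of Signed-Weight Graph Neural Networks with Small Test Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a graph neural network (GNN) with non-negative weights on an undirected graph, Juvină et al. (2024) showed that the optimal bias-independent Euclidean Lipschitz bound can be computed on a single node. We determine how far this reduction extends to signed weights. We study the best bias-independent bound for an $m$-layer network that holds for all non-negative graph operators of norm at most one. Over directed graphs, a cycle with $2m$ nodes gives this bound within a factor $\sqrt2$, at any width. For $2\le k\le m/4$, the worst-case loss from using $k$ nodes is $\exp(\Theta(m/k))$. Over undirected graphs, the worst-case loss from using $k$-node undirected graphs is $\exp(\Theta(m))$ for every $k\ge2$ and $m\ge4$, when the width may grow with $k$. Moreover, the undirected bound is PSPACE-hard to approximate within $2^{m^{1-\varepsilon}}$. Hence, unless NP = PSPACE, it cannot be reduced in polynomial time to the corresponding bound for ordinary networks.

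## 1 Introduction

The Lipschitz constant of a GNN limits the effect of any perturbation of its node features. On a graph with $K$ nodes, a GNN of width $N$ is a feed-forward network of width $KN$, which is usually too large for general-purpose estimators. Multiplying the norms of the layers avoids this cost, but it ignores how the layers interact.

Juvină et al. (2024) removed this difficulty for non-negative weights and undirected graphs. They proved that the graph operator can be replaced by its largest eigenvalue, that is, by a graph with one node, with no loss of tightness. They list both assumptions as limitations of their method. Since most GNNs have signed weights, it is natural to ask whether a slightly larger test graph can play the role of the single node.

In this work, we answer this question for the best bound that depends neither on the biases nor on the graph, among non-negative graph operators of norm at most one. For directed graphs, we show that cycles are extremal. A number of nodes proportional to the depth is then sufficient, and in the worst case necessary, for a constant-factor approximation.

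Symmetry helps in the non-negative case, but it is an obstacle for signed weights. The cycle bound remains valid on undirected graphs, although it need not be tight there. However many nodes are allowed in an undirected test graph, some network is underestimated by a factor exponential in its depth. Some networks of polynomial size need exponentially many nodes. We also prove a PSPACE-hardness result, which applies to reductions that do not use test graphs at all.

Section 2 reviews earlier work, and Section 3 states the results. Sections 4 and 5 give conclusions and limitations. The theorems are proved in Appendix A.

## 2 Related Work

### 2.1 Lipschitz constants of a fixed network

Scaman & Virmaux (2018) proved that computing the Lipschitz constant of a ReLU network is NP-hard, and proposed maximizing over activation patterns. Combettes & Pesquet (2020) established this bound for a broad class of activations. They also showed that, for non-negative weights, it equals the norm of the product of the weight matrices. Fazlyab et al. (2019) gave semidefinite upper bounds. Further hardness results are due to Jordan & Dimakis (2020) and Froese et al. (2025). Applied to a GNN, all of these concern one explicitly given graph.

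### 2.2 Guarantees over all graphs

Gama et al. (2020) and Arghal et al. (2022) control the stability of GNNs through the frequency responses of their filters. The closest work to ours is Juvină et al. (2024), whose model we use. For signed weights, they provide bounds on individual layers.

Sälzer & Lange (2023) and Benedikt et al. (2024) proved undecidability results for GNN verification over all graphs. The latter also proved PSPACE-completeness of satisfiability for local networks with truncated ReLU. These reductions use prescribed biases and activations to evaluate logical conditions. That mechanism is unavailable here, because a bias-independent bound must allow every activation pattern.

### 2.3 Mathematical tools

Our upper bound adapts the dilation and transference method of Akcoglu (1975) and Coifman & Weiss (1977), which compares polynomials in a positive contraction with polynomials in a shift. We must also carry along the diagonal matrices produced by the activations. Lemma A.1 is a limited-independence version, with weaker constants, of an inequality of König et al. (1999). Briët et al. (2017) used averages of this kind to distinguish coordinate vectors from spread vectors in hardness proofs. Our PSPACE reduction starts from games against nature (Papadimitriou, 1985; Shamir, 1992).

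## 3 Proposed Approach

### 3.1 Background and preliminaries

Let $M\in\mathbb R^{K\times K}$ be a graph operator. Layer $i\in\{1,\dots,m\}$ computes

$$\boldsymbol y^{(i)}=\boldsymbol R_i(\boldsymbol W^{(i)}\boldsymbol y^{(i-1)}+\boldsymbol b^{(i)}),\qquad \boldsymbol W^{(i)}=\mathrm{Id}_K\otimes w_0^{(i)}+M\otimes w_1^{(i)}.\tag{1}$$

The weights $w=(w_0^{(i)},w_1^{(i)})_i$ are real matrices of size $N_i\times N_{i-1}$, and the width is $\max_iN_i$. The activations are componentwise, nondecreasing and 1-Lipschitz. As in Juvină et al. (2024), biases may depend on the node. We write $\|\cdot\|$ for the Euclidean and spectral norms. Define

$$\vartheta(M,w)=\max_{\Lambda_1,\dots,\Lambda_{m-1}}\|\boldsymbol W^{(m)}\Lambda_{m-1}\boldsymbol W^{(m-1)}\cdots\Lambda_1\boldsymbol W^{(1)}\|,\tag{2}$$

where the $\Lambda_i$ are diagonal with entries in $[0,1]$. We call these entries *slopes*, and each product in (2) a *Jacobian*.

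This is the bound of Combettes & Pesquet (2020, Theorem 5.2). It is the smallest Lipschitz constant valid for all biases and activations. Indeed, the difference quotients of the activations lie in $[0,1]$. Conversely, by convexity, the maximum is attained at slopes in $\{0,1\}$. ReLU realizes these slopes near the zero input if the biases make the preactivations $\pm1$ accordingly, and positive in the last layer.

Let $\mathcal D$ be the set of square non-negative matrices of norm at most one, and let $\mathcal U$ be its symmetric members. They represent directed and undirected weighted graphs. Other norms can be absorbed into the weights $w_1^{(i)}$. The subsets with at most $k$ nodes are $\mathcal D_k$ and $\mathcal U_k$. For a class $\mathcal C$, set

$$L(\mathcal C,w)=\sup_{M\in\mathcal C}\vartheta(M,w).\tag{3}$$

The *loss* $\rho_{\mathcal C}(m,k)$ is the smallest $\rho$ such that $L(\mathcal C,w)\le\rho\,L(\mathcal C_k,w)$ for all $m$-layer weights $w$, of any width.

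For non-negative weights and $M\in\mathcal U$, the theorem of Juvină et al. (2024) reads

$$\vartheta(M,w)=\varphi(\|M\|),\qquad \varphi(\mu)=\|(w_0^{(m)}+\mu w_1^{(m)})\cdots(w_0^{(1)}+\mu w_1^{(1)})\|.$$

In particular, $L(\mathcal U,w)=L(\mathcal U_1,w)$. One negative weight invalidates this formula. On a single edge, the bias-free ReLU network with layers $\mathrm{Id}-M$ and $\mathrm{Id}+M$ computes $|x_1-x_2|(1,1)$. Its Lipschitz constant is $2$, whereas $\varphi$ vanishes at both eigenvalues of $M$.

### 3.2 Directed graphs

Let $C_k$ be the adjacency matrix of the directed $k$-cycle, so that $(C_kx)_{j+1}=x_j$ with indices modulo $k$.

**Theorem 3.1.** *For all $m$-layer weights $w$, every $M\in\mathcal D$ and every $k\ge2$,*

$$\vartheta(M,w)\le2^{\lceil m/\lfloor k/2\rfloor\rceil}\,\vartheta(C_k,w).\tag{4}$$

*If $k>m$, then also*

$$\vartheta(M,w)\le\sqrt{\frac{k}{k-m}}\;\vartheta(C_k,w).\tag{5}$$

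Thus $L(\mathcal D,w)=\lim_k\vartheta(C_k,w)$. Any upper estimate of (2) on the cycle $C_{2m}$, multiplied by $\sqrt2$, certifies the GNN on every graph in $\mathcal D$. The next result shows that no other test graphs improve the order of the exponent in (4).

**Theorem 3.2.** *For all $k,m\ge1$, there are $m$-layer weights $w$ of width $O(k^3)$ such that $\vartheta(C_{2k},w)\ge1$, while*

$$\vartheta(M,w)\le(23/24)^{\lfloor m/(4k)\rfloor}$$

*for every real square matrix $M$ of size at most $k$ with $\|M\|\le1$. Consequently, $\rho_{\mathcal D}(m,k)=\exp(\Theta(m/k))$ for $2\le k\le m/4$.*

### 3.3 Undirected graphs

For undirected graphs, the exponent of the loss does not tend to zero as $k$ grows.

**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For all $k\ge2$ and $m\ge4$, there are $m$-layer weights $w$ of width $O(k^3)$, and a simple $101$-regular graph with $O(k)$ nodes and normalized adjacency matrix $M^\star$, such that*

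$$\vartheta(M^\star,w)>e^{cm}L(\mathcal U_k,w).$$

*Moreover, $e^{cm}\le\rho_{\mathcal U}(m,k)\le2^m$.*

The network rewards walks that follow the edges of a fixed expander without backtracking. A small undirected graph can only imitate a sparse part of this expander, where symmetry forces additional backtracking.

We next turn to arbitrary algorithms.

**Theorem 3.4.** *The following hold when depth and width are allowed to grow.*

*(i) Fix $\varepsilon\in(0,1)$. Given rational $m$-layer weights $w$ and a rational $L_0>0$, it is PSPACE-hard to distinguish $L(\mathcal U,w)\ge L_0$ from $L(\mathcal U,w)\le2^{-m^{1-\varepsilon}}L_0$.*

*(ii) For every $n\ge2$, there are weights $w$ of depth and width polynomial in $n$ such that $L(\mathcal U,w)>2^nL(\mathcal U_{2^{n-1}},w)$.*

**Corollary 3.5.** *Fix $\varepsilon\in(0,1)$. Unless NP = PSPACE, no polynomial-time algorithm converts rational weights $w$ into a list of rational feed-forward networks whose largest bound (2) lies between $L(\mathcal U,w)$ and $2^{m^{1-\varepsilon}}L(\mathcal U,w)$.*

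*Proof.* For an explicit network, deciding whether (2) is at least $L_0$ is in NP. One guesses binary slopes and checks that $L_0^2\mathrm{Id}-J^\top J$ is not positive definite, where $J$ is the Jacobian. Now apply Theorem 3.4(i) with $\varepsilon/2$. ∎

The factor in Corollary 3.5 is nearly optimal. The graph $C_2$ is undirected, so (4) gives such a conversion with factor $2^m$.

### 3.4 GraphSAGE and GCN

Symmetric GraphSAGE uses $M=D^{-1/2}AD^{-1/2}$, where $A$ and $D$ are the adjacency and degree matrices. The large values in Theorems 3.3 and 3.4 are attained on simple regular graphs. Both theorems therefore remain true if the supremum over $\mathcal U$ is restricted to these operators.

A graph convolutional network (GCN) has $w_0^{(i)}=0$ for every $i$. In this case the one-node reduction survives.

**Corollary 3.6.** *If all $w_0^{(i)}$ vanish and $M$ is non-negative, then $\vartheta(M,w)\le\|M\|^m\vartheta([1],w)$ for arbitrary signed $w_1^{(i)}$. Equality holds if $M$ is symmetric.*

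*Proof.* A Jacobian on $C_k$ is a block permutation of $k$ one-node Jacobians, so $\vartheta(C_k,w)=\vartheta([1],w)$. Let $k\to\infty$ in (5) and rescale $M$. Conversely, node-independent slopes give the Jacobian $M^m\otimes J$ for any one-node Jacobian $J$. ∎

## 4 Conclusion

We have determined, up to constants in the exponent, the cost of replacing all graphs by graphs with $k\ge2$ nodes in the bias-independent Lipschitz bound of a signed-weight GNN. It is $\exp(\Theta(m/k))$ for directed graphs when $k\le m/4$, and $\exp(\Theta(m))$ for undirected graphs when $m\ge4$. The one-node reduction extends exactly to signed GCNs. For signed GraphSAGE on undirected graphs, no efficient constant-factor reduction to ordinary networks exists unless NP = PSPACE.

## 5 Limitations and Future Work

(i) *Biases.* We study the best bound valid for all biases. A network with fixed biases may have a smaller Lipschitz constant.

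(ii) *Cost on the test graph.* Theorem 3.1 removes the dependence on $K$. Evaluating (2) exactly remains NP-hard in the width, so it must usually be relaxed.

(iii) *Constants.* The lower bounds use worst-case constructions. Our value of $c$ in Theorem 3.3 is of order $10^{-17}$, so that theorem is of asymptotic interest only.

(iv) *Complexity.* We do not prove a matching PSPACE upper bound. The depth and the graph degree grow in Theorem 3.4.

## References

- M. Akcoglu. A pointwise ergodic theorem in $L_p$-spaces. *Canad. J. Math.*, 1975.
- N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- R. Arghal, E. Lei, S. Saeedi Bidokhti. Robust graph neural networks via probabilistic Lipschitz constraints. *L4DC*, 2022.
- M. Benedikt, C.-H. Lu, T. Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151, 2024.
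- J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*, 2017.
- R. Coifman, G. Weiss. *Transference Methods in Analysis*. AMS, 1977.
- P. Combettes, J.-C. Pesquet. Lipschitz certificates for layered network structures driven by averaged activation operators. *SIAM J. Math. Data Sci.*, 2020.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. *NeurIPS*, 2019.
- V. Froese, M. Grillo, C. Hertrich, M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, 2025.
- F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.*, 2020.
- M. Jordan, A. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. *NeurIPS*, 2020.
- S. Juvină, A. Neacșu, J.-C. Pesquet, C. Burileanu, J. Rony, I. Ben Ayed. Training graph neural networks subject to a tight Lipschitz constraint. *TMLR*, 2024.
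- H. König, C. Schütt, N. Tomczak-Jaegermann. Projection constants of symmetric spaces and variants of Khintchine's inequality. *J. Reine Angew. Math.*, 1999.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Ann. of Math.*, 2015.
- C. Papadimitriou. Games against nature. *J. Comput. Syst. Sci.*, 1985.
- I. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.*, 1975.
- M. Sälzer, M. Lange. Fundamental limits in formal verification of message-passing neural networks. *ICLR*, 2023.
- K. Scaman, A. Virmaux. Lipschitz regularity of deep neural networks: analysis and efficient estimation. *NeurIPS*, 2018.
- A. Shamir. IP = PSPACE. *J. ACM*, 1992.

## A Proofs of the Main Results

### A.1 Preliminary results

A *signed neuron* is a pair of neurons with equal incoming weights and opposite outgoing weights. In a Jacobian, it acts as one neuron whose slope ranges over $[-1,1]$. Node-wise linear maps can be absorbed into an adjacent layer. When networks are composed, $\vartheta$ is submultiplicative, and appending identity layers leaves it unchanged.

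We use the following fact (Alon et al., 1986). For every $n$, there are $T=O(n^3)$ vectors $a_1,\dots,a_T\in\{\pm1\}^n$ such that a uniformly chosen one has unbiased, 6-wise independent coordinates. Define

$$Z_n=\Big\{\frac1T\sum_\alpha\epsilon_\alpha a_\alpha:\ |\epsilon_\alpha|\le1\Big\},\qquad \nu(x)=\max_{z\in Z_n}\langle z,x\rangle=\frac1T\sum_\alpha|\langle a_\alpha,x\rangle|.$$

**Lemma A.1.** *The set $Z_n$ contains every basis vector $e_j$, and*

$$\nu(x)\le\tfrac{11}{12}\|x\|+\tfrac1{12}\|x\|_\infty.\tag{6}$$

*Hence $Z_n\subset\frac{11}{12}B_2+\frac1{12}B_1$, where $B_p$ is the unit ball of $\ell_p^n$.*

*Proof.* Taking $\epsilon_\alpha=(a_\alpha)_j$ gives $e_j$. For (6), let $\|x\|=1$, let $X=\langle a_\alpha,x\rangle$ for uniform $\alpha$, and let $Y=X^2-1$. Let $s_l$ be the $l$-th elementary symmetric polynomial in the numbers $x_j^2$. Six-wise independence gives $\mathbb EY^2=4s_2$ and $\mathbb EY^3=48s_3$. Also $3s_3\le s_1s_2=s_2$.

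If $s_2=0$, then $x=\pm e_j$ and (6) is an equality. Otherwise, the inequality $(|X|+1)^2\le2(2+Y)$ and Cauchy–Schwarz give

$$2(1-\nu(x))=\mathbb E(|X|-1)^2\ge\frac12\mathbb E\frac{Y^2}{2+Y}\ge\frac{(\mathbb EY^2)^2}{2(2\mathbb EY^2+\mathbb EY^3)}\ge\frac{s_2}3.$$

Since $2s_2=1-\sum_jx_j^4\ge1-\|x\|_\infty$, this proves (6). The inclusion follows by comparing support functions. ∎

The next lemma expresses quadratic optimization over node labels as a Lipschitz bound. Fix $g_1,\dots,g_T\in\mathbb R^n$ and let $Z=\{\sum_\alpha\epsilon_\alpha g_\alpha:|\epsilon_\alpha|\le1\}$. Fix a symmetric $Q\in\mathbb R^{2n\times2n}$ with non-negative entries, and $\beta\ge2\|Q\|$. For $M\in\mathcal U$ and $\xi=(\xi_v)_v\in(\mathbb R^n)^K$, put $(M\xi)_v=\sum_uM_{vu}\xi_u$ and

$$\hat\xi_v=(\xi_v,(M\xi)_v),\qquad\Psi(\xi)=\sum_v\langle\hat\xi_v,Q\hat\xi_v\rangle,\qquad\Phi(\xi)=\beta\|\xi\|^2+\Psi(\xi).$$

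We have $|\Psi(\xi)|\le2\|Q\|\|\xi\|^2$. Thus $\Phi$ is positive semidefinite, hence convex. It is also entrywise nondecreasing on non-negative vectors. Let

$$\Xi=\{(t_vz_v)_v:\ t\ge0,\ \|t\|=1,\ z_v\in Z\}.$$

**Lemma A.2.** *For every $r\ge1$, there are explicit $4r$-layer weights $w$ of width $\max(2T,2n)$, independent of $M$, such that for all $M\in\mathcal U$,*

$$\max_{\xi\in\Xi}\Phi(\xi)^r\le\vartheta(M,w)\le\max_{\xi\in\Xi}\Phi(|\xi|)^r,$$

*where absolute values are entrywise.*

*Proof.* Let $Q'=Q+\mathrm{Diag}(\beta\,\mathrm{Id}_n,0)$. We compose $r$ copies of the following block, which has scalar input and output.

1. Copy the input to $T$ signed neurons.
2. From their outputs $o_\alpha$, form $\xi_v=\sum_\alpha o_\alpha g_\alpha$, and output $\hat\xi_v$.
3. Multiply by $Q'$ to obtain $(h_v,h_v')$, and feed $\langle g_\alpha,h_v+(Mh')_v\rangle$ to $T$ signed neurons.
4. Sum their outputs.

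Let $J$ be a Jacobian of the block, and let $x,y$ be unit vectors. Since $M$ is symmetric,

$$\langle y,Jx\rangle=\sum_v\langle\hat\xi'_v,Q'\Lambda_v\hat\xi_v\rangle,\qquad\xi_v=x_vz_v,\quad\xi'_v=y_vz'_v.$$

Here the signed neurons choose arbitrary $z_v,z'_v\in Z$, and $\Lambda_v$ holds the slopes of layer 2. As $Z=-Z$, both $\xi$ and $\xi'$ belong to $\Xi$. Because $Q'$ and $M$ are non-negative, the sum is at most the bilinear form of $\Phi$ evaluated at $(|\xi'|,|\xi|)$. Cauchy–Schwarz bounds this by $\sqrt{\Phi(|\xi'|)\Phi(|\xi|)}$. Submultiplicativity gives the upper bound.

Conversely, given $\xi=(t_vz_v)_v\in\Xi$, take $z'=z$ and $\Lambda_v=\mathrm{Id}$. Then $J$ is symmetric and $\langle t,Jt\rangle=\Phi(\xi)$. Hence $\|J^r\|\ge\Phi(\xi)^r$. ∎

### A.2 Proof of Theorem 3.1

**Proof of (5).** Fix a Jacobian $J$ on $M$ and unit vectors $x,y$. Write $\Lambda_i(v)$ for the slopes of layer $i$ at node $v$. For $s\in\{0,1\}^m$, let $c_i=s_1+\dots+s_i$ and $|s|=c_m$, and set

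$$J_s(u_0,\dots,u_{|s|})=w^{(m)}_{s_m}\Lambda_{m-1}(u_{c_{m-1}})\cdots\Lambda_1(u_{c_1})w^{(1)}_{s_1}.$$

Expanding each layer into its two terms gives

$$\langle y,Jx\rangle=\sum_s\sum_{u_0,\dots,u_{|s|}}\Big(\prod_{i=0}^{|s|-1}M_{u_{i+1}u_i}\Big)\langle y_{u_{|s|}},J_s(u_0,\dots,u_{|s|})x_{u_0}\rangle.\tag{7}$$

By continuity, assume $\|M\|<1$. The vectors

$$p=\sum_{l\ge0}(M^\top M)^l(\mathbf1+M^\top\mathbf1),\qquad q=Mp+\mathbf1$$

are positive and satisfy $Mp\le q$ and $M^\top q=p-\mathbf1\le p$. Define

$$B_{vu}=M_{vu}p_u/q_v,\qquad F_{vu}=M_{vu}q_v/p_u.$$

Then $M_{vu}=\sqrt{B_{vu}F_{vu}}$. The row sums of $B$ and the column sums of $F$ are at most one.

To make these sums equal to one, add a node $*$. Put the deficits in $B_{v*}$ and $F_{*u}$, and set $B_{**}=F_{**}=1$ and $B_{*u}=F_{v*}=0$ for the original nodes $u,v$. This adds an isolated loop to $M$. Extending $x$, $y$ and the slopes by zero leaves (7) unchanged.

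For a sequence of nodes $\gamma=(v_1,\dots,v_k)$, define

$$\omega_j(\gamma)=\prod_{i=1}^{j-1}B_{v_{i+1}v_i}\prod_{i=j}^{k-1}F_{v_{i+1}v_i}.$$

Let $j\le l$. Summing out the nodes from the two ends of $\gamma$ yields

$$\sum_{(v_i)_{i\notin[j,l]}}\sqrt{\omega_j(\gamma)\omega_l(\gamma)}=\prod_{i=j}^{l-1}M_{v_{i+1}v_i}.\tag{8}$$

Let $J^\gamma$ be the Jacobian on $C_k$ with slopes $\Lambda_i(v_j)$ at node $j$. Set

$$x^\gamma_j=1_{\{j\le k-m\}}\sqrt{\omega_j(\gamma)}\,x_{v_j},\qquad y_j^\gamma=\sqrt{\omega_j(\gamma)}\,y_{v_j}.$$

Equation (8) with $j=l$ gives $\sum_\gamma\|x^\gamma\|^2=k-m$ and $\sum_\gamma\|y^\gamma\|^2=k$.

A signal starting at $j\le k-m$ never passes from node $k$ to node $1$. Expand $J^\gamma$ as in (7), sum over $\gamma$, and apply (8) with $l=j+|s|$. Each starting position $j$ then contributes exactly $\langle y,Jx\rangle$. By Cauchy–Schwarz,

$$(k-m)\langle y,Jx\rangle=\sum_\gamma\langle y^\gamma,J^\gamma x^\gamma\rangle\le\vartheta(C_k,w)\sqrt{k(k-m)}.$$

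This proves (5).

**Proof of (4).** Let $a=\lfloor k/2\rfloor$ and $g=\lceil m/a\rceil$. By (5), it suffices to prove (4) for $M=C_K$, where $K$ is an arbitrarily large multiple of $a$.

Divide $C_K$ into arcs of $a$ nodes, and divide the layers into $g$ consecutive groups of at most $a$ layers. During one group, a signal starting in an arc stays within that arc and the next one. Any Jacobian therefore splits as $J=\sum_{\delta\in\{0,1\}^g}J_\delta$, where $J_\delta$ keeps the terms that advance by $\delta_i$ arcs during group $i$.

Each $J_\delta$ sends distinct arcs to distinct arcs. Its norm is thus the largest norm of its restrictions to a single input arc. For such a restriction, the nodes used during any one group lie among $2a\le k$ consecutive positions, so they remain distinct modulo $k$. Copy their slopes to $C_k$ and, at the end of each group but the last, set the slopes outside the selected arc to zero. This realizes the restriction as a submatrix of a Jacobian on $C_k$. Hence $\|J_\delta\|\le\vartheta(C_k,w)$, and summing over $\delta$ proves (4). ∎

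### A.3 Proof of Theorem 3.2

Let $n=2k$. We use the following block, which has scalar input and output.

1. Copy the input into channels $j=0,\dots,n-1$. Over $n-1$ layers, multiply channel $j$ by $M$ in $j$ of the layers and by $\mathrm{Id}$ in the others. Call the result $X_v\in\mathbb R^n$ at node $v$. The last of these layers feeds $\langle a_\alpha,X_v\rangle$ to $T$ signed neurons.
2. In one layer, average their outputs and copy the average to $T$ further signed neurons.
3. From their outputs $o_\alpha$, form $\frac1T\sum_\alpha o_\alpha a_\alpha$. Over $n-1$ layers, multiply channel $j$ by $M$ exactly $n-1-j$ times. Output the average of the channels.

The block has $2n-1<4k$ layers and width $O(k^3)$. For any Jacobian $J$ and unit vectors $x,y$,

$$\langle y,Jx\rangle=\frac1n\sum_v\langle z_v,X_v\rangle\langle z'_v,Y_v\rangle.$$

Here $z_v,z_v'\in Z_n$ are chosen by the signed neurons, and $Y$ is obtained by propagating $y$ backwards through the channels of step 3.

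Suppose that $M$ has at most $k$ nodes and $\|M\|\le1$. Each channel of $X$ is the image of $x$ under a product of contractions. Thus $\sum_v\|X_v\|^2\le n$ and $\|X_v\|_\infty\le1$. By (6) and convexity of the square,

$$\sum_v\nu(X_v)^2\le\tfrac{11}{12}n+\tfrac1{12}k=\tfrac{23}{24}n.$$

The same bound holds for $Y$. Cauchy–Schwarz gives $\|J\|\le23/24$.

On $C_n$, take the input $e_v$ and unit slopes along the channels. Then $X_{v+j}=e_j$. Choosing $z_{v+j}=z'_{v+j}=e_j$ makes all channels meet again, and the output is $e_{v+n-1}$.

Composing $\lfloor m/(4k)\rfloor$ blocks and padding with identity layers gives the required weights. The estimate of $\rho_{\mathcal D}$ follows by combining this example with (4). ∎

### A.4 Proof of Theorem 3.3

The bound $\rho_{\mathcal U}(m,k)\le2^m$ follows from (4), because $C_2\in\mathcal U_2$.

**The graph.** For every $d\ge3$ and $j\ge1$, the iterated 2-lifts of Marcus et al. (2015) give a simple $d$-regular graph on $2^jd$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$. Take such a graph $H$ with $d=101$ and $n\in(dk,2dk]$ vertices. Let $A$ be its adjacency matrix. For every nonempty set $S$ of at most $k$ vertices,

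$$1_S^\top A1_S\le d|S|^2/n+20|S|<21|S|.$$

Some vertex of $S$ therefore has at most $20$ neighbors in $S$. By removing such vertices one at a time, we can orient the edges inside $S$ so that every out-degree is at most $20$.

**The network.** Let $A'_{ab}=1$ if $a\ne b$ have a common neighbor in $H$, and $A'_{ab}=0$ otherwise. Apply Lemma A.2 with

$$Z=Z_n,\qquad Q=\begin{pmatrix}0&A/2\\A/2&A'\end{pmatrix},\qquad\beta=44000\,d^4,\qquad r=\lfloor m/4\rfloor.$$

Note that $\|Q\|\le d^2$. We have $\Psi=\Psi_1+\Psi_2$, where

$$\Psi_1(\xi)=\sum_v\langle\xi_v,A(M\xi)_v\rangle,\qquad\Psi_2(\xi)=\sum_v\langle(M\xi)_v,A'(M\xi)_v\rangle.$$

For $M^\star=A/d$ and $\xi_v=e_v/\sqrt n$, we obtain $\Psi_1=1$ and $\Psi_2=1-1/d$. Hence

$$\vartheta(M^\star,w)>(\beta+1.99)^r.\tag{9}$$

**One label per node.** Let $M\in\mathcal U_k$. First consider $\zeta_v=t_ve_{\psi(v)}$, where $t\ge0$ is a unit vector and $\psi$ maps the nodes to vertices of $H$. Orient the edges inside the image of $\psi$ as above. We have $0\le\Psi_1(\zeta)\le\langle t,Mt\rangle\le1$. By the symmetry of $M$ and Cauchy–Schwarz,

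$$\Psi_1(\zeta)=2\sum_vt_v\sum_{b:\,\psi(v)\to b}(M\zeta)_{v,b}\le2\sqrt{20}\,\|M\zeta\|.$$

The coordinates of $(M\zeta)_v$ are non-negative and sum to $(Mt)_v$. Since $A'$ has zero diagonal,

$$\Psi_2(\zeta)\le\|Mt\|^2-\|M\zeta\|^2\le1-\Psi_1(\zeta)^2/80.$$

The function $s\mapsto s+1-s^2/80$ increases on $[0,1]$, so $\Psi(\zeta)\le2-1/80$.

**General labels.** By Lemma A.1, for $z\in Z_n$ the vector $|z|$ is entrywise at most $\frac{11}{12}u+\frac1{12}u'$. Here $u\ge0$ has norm at most one, and $u'$ is a convex combination of basis vectors. By monotonicity and convexity, it suffices to bound $\Phi$ at

$$\xi=\tfrac{11}{12}\eta+\tfrac1{12}\zeta,$$

where $\|\eta\|\le1$ and $\zeta$ is as above. Put $\Delta=\|\xi-\zeta\|=\frac{11}{12}\|\eta-\zeta\|$. Then

$$\|\xi\|^2\le1-\tfrac{11}{144}\|\eta-\zeta\|^2=1-\Delta^2/11,\qquad\Psi(\xi)-\Psi(\zeta)\le2\|Q\|\Delta\|\xi+\zeta\|\le4d^2\Delta.$$

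Maximizing over $\Delta$ gives

$$\Phi(\xi)\le\beta+2-\tfrac1{80}+44d^4/\beta<\beta+1.989.$$

Thus $L(\mathcal U_k,w)\le(\beta+1.989)^r$. Pad the network to depth $m$. Since $r\ge m/8$, comparison with (9) proves the theorem with $c=\frac18\log\frac{\beta+1.99}{\beta+1.989}$. ∎

### A.5 Proof of Theorem 3.4

**The game.** An instance consists of a Boolean circuit $\chi$ on $\sigma\in\{0,1\}^\ell$ and positions $j_1<\dots<j_n$, with $n\ge2$. The bits are set in order. Those at the positions $j_i$ are fair coins, and the others are chosen by a player who wants $\chi(\sigma)=1$.

Let $V_\ell=\chi$. Obtain $V_{j-1}$ from $V_j$ by averaging over $\sigma_j$ at a coin position, and by maximizing over $\sigma_j$ otherwise. Every PSPACE language has a public-coin interactive proof with perfect completeness (Shamir, 1992). Taking $\chi$ to be the verifier's final test shows that distinguishing $V_0=1$ from $V_0\le1/2$ is PSPACE-hard.

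**Labels.** Build a circuit of AND and NOT gates with inputs $\sigma\in\{0,1\}^\ell$ and $\tau\in\{0,1\}^n$. It outputs $1$ exactly when $\chi(\sigma)=1$ and precisely one $\tau_i$ equals $1$. Include gates computing all the bits $\kappa_{i,j,b}=\tau_i\wedge[\sigma_j=b]$.

A *label* $z\in\{0,1\}^p$ assigns a bit to each input and gate. It is *valid* if every gate is correct and the output is $1$. Its *type* is then the index $i$ with $\tau_i=1$. Let $P(z)$ be the sum of the following terms:

- $ab-2ae-2be+3e$ for each gate $e=a\wedge b$ (Rosenberg, 1975);
- $(a+e-1)^2$ for each gate $e=\neg a$;
- one minus the output bit.

Then $P$ is quadratic, vanishes on valid labels, and is at least $1$ on all other labels.

For two labels, let $E(z,z')$ be the sum of $\kappa_{i,j,b}\kappa'_{i',j,b'}$ over all indices satisfying one of these conditions:

- $i\ne i'$ and $b\ne b'$;
- $i=i'$, $j<j_i$ and $b\ne b'$;
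- $i=i'$, $j=j_i$ and $b=b'$.

This is a non-negative integer. For valid labels of different types, $E=0$ means that $\sigma=\sigma'$. For valid labels of the same type $i$, it means that $\sigma$ and $\sigma'$ first differ at position $j_i$.

Given $M\in\mathcal U$, a unit vector $t\ge0$ and labels $(z_v)_v$, define the penalty

$$\Pi=\sum_vt_v^2P(z_v)+\sum_{u,v}t_uM_{uv}t_vE(z_u,z_v)+\sum_{i=1}^n\|nM(t\tau_i)-t\|^2,\tag{10}$$

where $t\tau_i$ is the vector with entries $t_v\tau_i(z_v)$.

**The network.** Put $\xi_v=t_v(z_v,\mathbf1-z_v)\in\mathbb R^{2p}$. Since $t_v=\xi_{v,1}+\xi_{v,p+1}$, we can write $\Pi=\sum_v\langle\hat\xi_v,Q_0\hat\xi_v\rangle$. The symmetric rational matrix $Q_0$ is independent of $M$ and computable in polynomial time. Its entries are bounded in absolute value by an integer $b_0$ of polynomial magnitude.

Apply Lemma A.2 with $Q=b_0\mathbf1\mathbf1^\top-Q_0$, with $\beta=16pb_0$, and with generators $(e_\alpha\pm e_{p+\alpha})/2$ for $1\le\alpha\le p$. The set $Z$ consists of the vectors $u$ with $|u_\alpha|+|u_{p+\alpha}|\le1$ for all $\alpha$. It contains the vectors $(z,\mathbf1-z)$ with $z\in\{0,1\}^p$, and each $|u|$ is entrywise at most a convex combination of them. Both maxima in the lemma are therefore attained at labels, and

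$$\vartheta(M,w)^{1/r}=\max_{t,z}\big(\beta p+b_0p^2\|t+Mt\|^2-\Pi\big)\le\Phi_\star-\min_{t,z}\Pi,\qquad\Phi_\star=20b_0p^2.\tag{11}$$

**If $V_0=1$.** Fix a winning strategy, and let $\sigma(\omega)$ be its play for the coins $\omega\in\{0,1\}^n$. Create a node $(\omega,i)$ carrying the valid label of type $i$ with string $\sigma(\omega)$. Join it to $(\omega,i')$ for all $i'\ne i$, and to $(\omega\oplus e_i,i)$.

This graph is simple and $n$-regular. Each node has one neighbor of each type, and $E$ vanishes on every edge. For its normalized adjacency matrix and constant $t$, we have $Mt=t$ and $\Pi=0$. Hence $L(\mathcal U,w)=\Phi_\star^r$.

**If $V_0\le1/2$.** We show that, for all $M\in\mathcal U$ and all $t,z$,

$$\delta:=\sqrt\Pi\ge1/(14n^3).\tag{12}$$

We may assume $\delta\le1$. For $f:\{0,1\}^\ell\to[0,1]$, let $f^{(i)}$ be the vector equal to $t_vf(\sigma(z_v))$ at valid nodes of type $i$, and to zero elsewhere. Write $t^{(i)}$ for this vector when $f=1$. Define the positive linear functionals

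$$\pi_i(f)=\langle f^{(i)},t\rangle,\qquad\pi=\sum_i\pi_i.$$

By the first term of (10), the invalid nodes satisfy $\sum t_v^2\le\delta^2$. Hence $\|t^{(i)}-t\tau_i\|\le\delta$. The third term then gives $\|nMt^{(i)}-t\|\le(n+1)\delta$. Consequently, for all $i,i'$,

$$|n\langle f^{(i)},Mt^{(i')}\rangle-\pi_i(f)|\le(n+1)\delta.\tag{13}$$

Let $g$ also take values in $[0,1]$. Suppose that $f(\sigma)=g(\sigma')$ whenever valid labels of types $i,i'$, with strings $\sigma,\sigma'$, satisfy $E=0$. The second term of (10) and the symmetry of $M$ give

$$|\langle f^{(i)},Mt^{(i')}\rangle-\langle g^{(i')},Mt^{(i)}\rangle|\le\delta^2.$$

Together with (13), this yields

$$|\pi_i(f)-\pi_{i'}(g)|\le2(n+1)\delta+n\delta^2\le4n\delta.\tag{14}$$

We apply (14) twice. Taking $i\ne i'$ and $g=f$ gives $|\pi(f)-n\pi_i(f)|\le4n^2\delta$ for every $f$. Next take $i=i'$ and $f=V_{j_i}$, and let $g$ be $f$ with bit $j_i$ flipped. Combining the two estimates gives $|\pi(f)-\pi(g)|\le12n^2\delta$. Since $V_{j_i-1}=(f+g)/2$,

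$$\pi(V_{j_i})\le\pi(V_{j_i-1})+6n^2\delta.$$

At the player's positions, $V_j\le V_{j-1}$ pointwise. Finally, $V_\ell=1$ on every string carried by a valid node. Therefore

$$1-\delta^2\le\pi(V_\ell)\le V_0+6n^3\delta\le\tfrac12+6n^3\delta,$$

which proves (12).

**Amplification.** For an integer $h\ge1$, take $r=196n^6\Phi_\star h$. By (11) and (12), $V_0\le1/2$ implies $L(\mathcal U,w)\le e^{-h}\Phi_\star^r$. The depth is $m=m_0h$, where $m_0=784n^6\Phi_\star$. Choosing $h=m_0^{\lceil1/\varepsilon\rceil}$ ensures $h\ge m^{1-\varepsilon}$. The weights and the threshold $L_0=\Phi_\star^r$ are computable in polynomial time. This proves (i).

For (ii), take $\ell=n$, let every position be a coin, and set $\chi\equiv1$ and $h=n$. Then $L(\mathcal U,w)=\Phi_\star^r$. On a labelled graph with at most $2^{n-1}$ nodes, repeat the proof of (12) with $V_\ell$ replaced by the indicator of the strings carried by valid nodes. Its average is at most $1/2$, so (12) still holds. Hence $L(\mathcal U_{2^{n-1}},w)\le e^{-n}\Phi_\star^r$, which proves (ii). ∎
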